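# The Size of the Blind Spot: Sharp limits on correlation in multi-output spectral mixture kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian processes with prescribed spectral mixture kernels can usually be correlated more strongly than a multi-output spectral mixture kernel allows. We determine how large this blind spot can be. If the two spectra contain $m$ and $n$ Gaussians, correlation is lost by a factor of at most $\sqrt{2(m+n)-4}$ for time series ($m+n\ge3$), and at most $\sqrt{mn}$ in higher dimensions. Both constants are sharp. Losses of the same order occur for nearly identical spectra, where we find the worst case, up to constants, for every number of components and every range of bandwidths. When the components share a bandwidth, we prove a dimension-free guarantee whose exponent is optimal at every level of correlation.

## 1 INTRODUCTION

A multi-output Gaussian process (GP) passes information between its channels through their cross-covariances. The kernels of the individual channels are often settled first, by expert knowledge or by separate fits. It then matters how strongly the joint model is able to couple them.

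The spectral mixture (SM) kernel of Wilson and Adams (2013) writes a spectral density as a sum of Gaussians. It was extended to several channels by Ulrich et al. (2015), and more generally by the multi-output spectral mixture (MOSM) kernel of Parra and Tobar (2017). Simpson et al. (2021) observed that these models have a blind spot: where components overlap, the cross-spectrum falls short of the Cauchy–Schwarz limit. This motivated their Minecraft kernel, and is also an argument made for the spline kernels of Astfalck (2025). Simpson et al. argued that adding components worsens the loss, because the number of overlapping pairs grows quadratically, and they advised against broad components. To our knowledge the loss has never been bounded, and it was not known whether it can exceed a constant factor.

We therefore ask: *given two SM kernels, how much of the correlation that they permit can be lost by the best MOSM kernel?* We answer with sharp constants for the worst ratio, and with sharp orders for strongly correlated channels (Table 1). The count of overlapping pairs gives the right answer in two or more dimensions, but for time series only linearly many pairs matter.

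| Covariances of the components | Input dimension | Worst case of the best MOSM correlation |
|---|---|---|
| Arbitrary | $D=1$ | $\asymp M^{-1/2}$ |
| Isotropic | fixed $D$ | $\asymp M^{-1/2}$ |
| Diagonal | fixed $D\ge2$ | $\asymp M^{-1}$ |
| All equal | fixed $D$ | $\asymp 1$ |
| All equal | unrestricted | $M^{-1/2+o(1)}$ |

*Table 1: Each spectrum has at most $M$ Gaussians, and the pair permits a correlation of at least 0.99.*

Our starting point is that the best correlation solves an unbalanced transport problem of the kind introduced by Chizat et al. (2018) and Liero et al. (2018). Similar pairings of mixture components appear in Hershey and Olsen (2007) and Delon and Desolneux (2020). The closest inequality we know is that of Luise and Savaré (2021), who bound the Hellinger distance between two heat flows by an unbalanced transport distance between their initial measures. We need the reverse direction. Inverse bounds for mixtures (Doss et al., 2023; Nguyen et al., 2026) go in that direction, but they address Hellinger distances tending to zero with the number of components fixed. Our bounds are explicit in the number of components, and place no restriction on the means or weights.

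In §2 we set up the problem and work through an example. The main results are proved in §3. Their consequences for many channels, change points and prediction are given in §4, and §5 concludes.

## 2 SPECTRAL KERNELS

### 2.1 Prescribed spectra

Consider two real stationary channels on $\mathbb R^D$ with unit variance and even spectral densities
$$S_a=\sum_{q=1}^m a_qG_q,\qquad S_b=\sum_{p=1}^n b_pH_p .$$
Each sum consists of distinct Gaussian probability densities, with positive weights adding to one. Mirror images are counted separately, so an SM kernel with $Q$ components has $m\le2Q$. Covariance matrices are arbitrary unless stated otherwise, and are diagonal in all our examples.

The cross-covariance is $K_{ab}(\tau)=\int e^{i\nu\cdot\tau}S_{ab}(\nu)\,d\nu$. Since the spectral matrix is positive semidefinite, $|S_{ab}|^2\le S_aS_b$. The largest correlation permitted by the two spectra is therefore
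$$\rho^*=\int\sqrt{S_aS_b},$$
which is attained by $S_{ab}=\sqrt{S_aS_b}$. We write $B_{qp}=\int\sqrt{G_qH_p}$ for the same quantity between two components. For $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma'^2)$ it equals
$$\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big),\tag{1}$$
and for diagonal covariances it is a product of such factors.

### 2.2 Multi-output spectral mixtures

The spectral matrix of a MOSM kernel is a finite sum of terms $z(\nu)z(\nu)^*$. Each entry of $z$ has the form $w\sqrt{G(\nu)}\,e^{-i(\theta\cdot\nu+\vartheta)}$, with its own real weight $w$, Gaussian density $G$, delay $\theta$ and phase $\vartheta$. The sum is averaged with its mirror image, the complex conjugate at $-\nu$, so that the kernel is real.

Let $\rho$ be the supremum of $|K_{ab}(\tau)|$ over all lags and all MOSM kernels with marginal spectra $S_a$ and $S_b$. The number of terms is unrestricted.

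Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). Hence in every term, mirror images included, $|z_a|^2$ is a multiple of some $G_q$ and $|z_b|^2$ is a multiple of some $H_p$. Grouping the terms by $(q,p)$ and applying Cauchy–Schwarz within each group gives
$$|S_{ab}|\le\sum_{q,p}\sqrt{\alpha_{qp}\beta_{qp}G_qH_p},\tag{2}$$
for some arrays satisfying
$$\alpha,\beta\ge0,\qquad \sum_p\alpha_{qp}=a_q,\qquad\sum_q\beta_{qp}=b_p .\tag{3}$$
In particular $\rho\le\max_{q,p}B_{qp}$.

### 2.3 The case of two nearly identical spectra

Let $\phi$ be the standard normal density. Fix $\Lambda\ge1$ and an integer $J>\Lambda^2$, and put $h=\Lambda/J$ and $\sigma=\Lambda^2/J$. Draw a variable from $\mathcal N(0,1-\sigma^2)$ conditioned on $[-\Lambda,\Lambda]$, round it to the nearest multiple of $h$, and add independent $\mathcal N(0,\sigma^2)$ noise. The resulting density $T_J$ is an even mixture of $2J+1$ Gaussians.

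Without the conditioning and rounding we would have obtained $\phi$. These steps cost at most $\Lambda^{-2}$ and $h/\sigma$ in total variation, so
$$\mathrm{TV}(T_J,\phi)\le2/\Lambda.\tag{4}$$
Take $S_a=\phi$ and $S_b=T_J$. Then $\rho^*\ge\int\min(S_a,S_b)\ge1-2/\Lambda$, whereas (1) gives
$$\rho\le\sqrt{2\sigma}=\Lambda\sqrt{2/J}.$$
The permitted correlation can thus be arbitrarily close to one while the attainable correlation is arbitrarily close to zero.

## 3 THE SIZE OF THE BLIND SPOT

### 3.1 The attainable correlation

The maximum below is a finite semi-coupling problem in the sense of Chizat et al. (2018). Its dual is standard, and we include the short derivation.

**Theorem 1.** *We have*
$$\rho=\max_{\alpha,\beta}\sum_{q,p}B_{qp}\sqrt{\alpha_{qp}\beta_{qp}}=\min_{u,v}\Big(\sum_qa_qu_q\sum_pb_pv_p\Big)^{1/2},$$
*where $\alpha,\beta$ satisfy (3), and $u,v>0$ satisfy $u_qv_p\ge B_{qp}^2$. The value is attained by a MOSM kernel with at most $m+n-1$ terms and their mirror images. Moreover, $\rho=\rho^*$ if and only if $\log(S_b/S_a)$ is a polynomial of degree at most two.*

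*Proof.* Integrating (2) bounds $\rho$ by the maximum. The terms $z=(\sqrt{\alpha_{qp}G_q},\sqrt{\beta_{qp}H_p})$ attain it at lag zero, since averaging with the mirror image changes neither the marginals nor $K_{ab}(0)$. The maximum is at most the minimum, by Cauchy–Schwarz.

Now minimise $\sum a_qu_q+\sum b_pv_p$ subject to $u_qv_p\ge B_{qp}^2$. In the variables $\log u,\log v$ the constraints are linear, and the feasible sublevel sets are compact because all $B_{qp}>0$. A minimiser therefore exists. It has Lagrange multipliers $\gamma_{qp}\ge0$, supported where $u_qv_p=B_{qp}^2$, with row sums $a_qu_q$ and column sums $b_pv_p$. Such arrays form a polytope, and we take $\gamma$ to be a vertex, which has at most $m+n-1$ non-zero entries.

The arrays $\alpha_{qp}=\gamma_{qp}/u_q$ and $\beta_{qp}=\gamma_{qp}/v_p$ satisfy (3), and have value $\sum\gamma_{qp}=\sum a_qu_q=\sum b_pv_p$. This proves the formula and provides $u,v$ with
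$$u_qv_p\ge B_{qp}^2,\qquad\sum_qa_qu_q=\sum_pb_pv_p=\rho.\tag{5}$$

If $\rho=\rho^*$, the Cauchy–Schwarz inequality $\sum\sqrt{\alpha_{qp}G_q\,\beta_{qp}H_p}\le\sqrt{S_aS_b}$ is an equality everywhere. Then $S_b/S_a=\beta_{qp}H_p/(\alpha_{qp}G_q)$ whenever $\gamma_{qp}>0$, and the logarithm of this ratio has degree at most two. Conversely, let $S_b=e^\psi S_a$ with $\deg\psi\le2$. Each $e^\psi G_q$ is integrable, hence a multiple of a Gaussian density, and the terms $z=\sqrt{a_qG_q}\,(1,e^{\psi/2})$ attain $\rho^*$. ∎

The lossless case is thus slightly larger than the case of identical shapes identified by Simpson et al. (2021).

### 3.2 The worst-case loss

**Theorem 2.**

*(i) In every dimension, $\rho^*\le\sqrt{mn}\,\rho$. The constant is optimal for every $m,n$ and every $D\ge2$.*

*(ii) If $D=1$ and $m+n\ge3$, then $\rho^*\le\sqrt{2(m+n)-4}\,\rho$. The constant is optimal for every value of $m+n$.*

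*Proof.* Take $u,v$ from (5), and set
$$f_q=\sqrt{G_q/u_q},\qquad g_p=\sqrt{H_p/v_p},\qquad F=\max_qf_q,\qquad F'=\max_pg_p .$$
Then $\int f_qg_p\le1$ for every pair. Ties in either maximum lie in the zero set of a non-zero polynomial, so they have measure zero. Let $\mathcal E$ be the set of pairs $(q,p)$ for which $f_q$ and $g_p$ are the unique maximisers at some common frequency. It follows that $\int FF'\le|\mathcal E|$.

We have $S_a=\sum a_qu_qf_q^2\le F\sum a_qu_qf_q$, and similarly for $S_b$. By Cauchy–Schwarz and (5),
$$(\rho^*)^2\le\Big(\int FF'\Big)\sum_{q,p}a_qu_q\,b_pv_p\int f_qg_p\le|\mathcal E|\,\rho^2 .\tag{6}$$
Since $|\mathcal E|\le mn$, this gives the inequality in (i).

For $D=1$ we show that the bipartite graph with edge set $\mathcal E$ is planar. For each edge, mark a frequency which witnesses it. The marked points are distinct. No four of them carry the labels $q,q',q,q'$ in order with $q\ne q'$, because the quadratic $\log f_q-\log f_{q'}$ cannot change sign three times. (This is the classical envelope argument of Davenport and Schinzel, 1965.)

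Identify the upper half-plane with a disc. The groups of points with a common label $q$ then have disjoint convex hulls. Each group can therefore be joined to its own vertex in the upper half-plane without crossings. Do the same for the labels $p$ in the lower half-plane. This draws each edge through its marked point, with no crossings. A simple planar bipartite graph on $m+n\ge3$ vertices has at most $2(m+n)-4$ edges, so (6) gives the inequality in (ii).

For optimality, suppose that $\sqrt{a_qb_p}\,B_{qp}$ has the same value $t$ for all pairs. The choice $u_q=t/a_q$, $v_p=t/b_p$ in Theorem 1 gives $\rho\le t\sqrt{mn}$. The functions $N_{qp}=\sqrt{G_qH_p}/B_{qp}$ are Gaussian probability densities, and
$$\rho^*\ge t\int\max_{q,p}N_{qp}.$$
If their means move apart while their covariances stay fixed, the integral tends to $mn$, and so $\rho^*/\rho\to\sqrt{mn}$. Both of the following families have these properties as $R\to\infty$.

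For $D\ge2$, choose sets $\{x_q\}$ and $\{y_p\}$ of $m$ and $n$ real numbers, each symmetric about zero. Take $G_q=\mathcal N(Rx_qe_1,I)$ and $H_p=\mathcal N(Ry_pe_2,I)$, with $a_q\propto e^{R^2x_q^2/4}$ and $b_p\propto e^{R^2y_p^2/4}$. Then $B_{qp}=e^{-R^2(x_q^2+y_p^2)/8}$, and $N_{qp}$ has mean $R(x_qe_1+y_pe_2)/2$.

For $D=1$, take $G_\pm=\mathcal N(\pm R,1)$ with equal weights, and $H_p=\mathcal N(0,p)$ for $p=1,\dots,n$. By symmetry $B_{+p}=B_{-p}$, and we set $b_p\propto B_{+p}^{-2}$. The mean of $N_{\pm p}$ is $\pm Rp/(1+p)$. The limiting ratio is $\sqrt{2n}$, which equals $\sqrt{2(m+n)-4}$ since $m=2$. ∎

The extremal time series are familiar ones: a single SM component in one channel, and a sum of squared-exponential kernels in the other.

### 3.3 Strongly correlated channels

In the extremal families above, $\rho^*$ itself tends to zero. We now require it to be large, and ask what is gained by restricting the bandwidths.

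Say that a pair of spectra with diagonal covariances has *bandwidth ratio at most* $\kappa\in[1,\infty]$ if, along each axis, any two standard deviations occurring in the pair differ by a factor of at most $\kappa$. With the convention $\infty^0=1$, put
$$W_k=\big[\min(M,\kappa^k)\,\min(M,\kappa^{D-k})\big]^{-1/2},\qquad k=0,\dots,D.$$

**Theorem 3.** *Fix $D$ and $0<r<1$. Over pairs with diagonal covariances, $m,n\le M$, bandwidth ratio at most $\kappa$ and $\rho^*\ge r$,*
$$\inf\rho\asymp W_{\lfloor D/2\rfloor}.$$
*If every component is also required to be isotropic, then $\inf\rho\asymp W_0=\min(M,\kappa^D)^{-1/2}$. The implied constants depend only on $D$ and $r$.*

*Proof.* For the lower bound, we pair components according to their shares of the power at a common frequency. Write $\pi_a(q|\nu)=a_qG_q(\nu)/S_a(\nu)$, and similarly $\pi_b$. Define a measure on triples $(\nu,q,p)$ by
$$d\Gamma=\min(S_a,S_b)\,\pi_a(q|\nu)\,\pi_b(p|\nu)\,d\nu .$$
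Its mass is at least $r^2/2$, because $(\rho^*)^2\le\int\min(S_a,S_b)\int\max(S_a,S_b)$. Its $(\nu,q)$ marginal is at most $a_qG_q$, and its $(\nu,p)$ marginal is at most $b_pH_p$. Its $(q,p)$ marginal can therefore be enlarged to arrays $\alpha$ and $\beta$ satisfying (3). Theorem 1 gives
$$\rho\ge\int B_{qp}\,d\Gamma.\tag{7}$$

Set $\eta=r^2/16$, $L=\sqrt{D/\eta}$ and $A=L^D/\eta$. Let $\sigma_{qd}$ and $\sigma'_{pd}$ be the standard deviations of $G_q$ and $H_p$ along axis $d$. Let $I_q$ and $I'_p$ be the boxes extending $L$ standard deviations to either side of their means. By Chebyshev's inequality, the events $\{\nu\notin I_q\}$ and $\{\nu\notin I'_p\}$ each have $\Gamma$-mass at most $\eta$. Put
$$U_{qp}=\prod_d\max(1,\sigma_{qd}/\sigma'_{pd}),\qquad U'_{qp}=\prod_d\max(1,\sigma'_{pd}/\sigma_{qd}).$$
Then
$$\int_{I'_p}G_q\le\prod_d\min(1,L\sigma'_{pd}/\sigma_{qd})\le L^D/U_{qp}.$$
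Summing over the at most $M$ values of $p$, and over $q$ with weights $a_q$, shows that $\{\nu\in I'_p,\ U_{qp}>AM\}$ has mass at most $\eta$. The same holds for $\{\nu\in I_q,\ U'_{qp}>AM\}$.

Outside these four events there remains a mass of at least $r^2/4$. There the two boxes intersect, and $U_{qp},U'_{qp}\le AM$. If $k$ is the number of axes with $\sigma_{qd}>\sigma'_{pd}$, we also have $U_{qp}\le\kappa^k$ and $U'_{qp}\le\kappa^{D-k}$. By (1),
$$B_{qp}\ge e^{-DL^2/2}(U_{qp}U'_{qp})^{-1/2}\ge e^{-DL^2/2}A^{-1}W_k .$$
The sequence $\log W_k$ is convex and symmetric about $D/2$, so it is smallest at $\lfloor D/2\rfloor$. For isotropic components $k$ is $0$ or $D$, and $W_0=W_D$. Both lower bounds now follow from (7).

For the upper bound we use §2.3 with $\Lambda=2D/(1-r)$. For $k\ge1$, let $J=\lfloor\min(M^{1/k},\kappa)/3\rfloor$. Define $P_k=T_J^{\otimes k}$ if $J>\Lambda^2$, and $P_k=\phi^{\otimes k}$ otherwise. This mixture has at most $M$ components, all isotropic, with standard deviations in $[1/\kappa,1]$. Each component $G$ satisfies
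$$\int\sqrt{G\,\phi^{\otimes k}}\le C\min(M,\kappa^k)^{-1/2},$$
where $C$ depends only on $D$ and $r$. Indeed, in the first case the integral is at most $(2\Lambda^2/J)^{k/2}$, and in the second case $\min(M,\kappa^k)$ is bounded. Now take
$$S_a=P_k\otimes\phi^{\otimes(D-k)},\qquad S_b=\phi^{\otimes k}\otimes P_{D-k},$$
omitting empty factors. By (4), $\rho^*\ge1-2D/\Lambda=r$, while $\rho\le\max B_{qp}\le C^2W_k$. Choose $k=\lfloor D/2\rfloor$, or $k=0$ for an isotropic pair. ∎

Taking $\kappa=\infty$ and $\kappa=1$ gives the first four rows of Table 1. The worst diagonal pairs consist of thin stripes running in perpendicular directions.

### 3.4 A shared bandwidth in any dimension

The constants in Theorem 3 deteriorate with $D$, and the example for Theorem 2(i) already has a shared bandwidth. One might therefore expect that sharing offers no protection in high dimensions. In fact it halves the exponent for strongly correlated channels. Define
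$$e(\lambda)=\begin{cases}\tfrac12(1+\sqrt\lambda)^2,&0<\lambda\le1,\\ 1+\lambda,&\lambda\ge1.\end{cases}$$

**Theorem 4.** *Suppose that all components have the same covariance matrix, and that $m,n\le M$ with $M\ge2$. In every dimension, and for all $\frac12\le s<1$,*
$$\rho^*\le M^{(1-s)/s}\,\rho^{2(1-s)}.\tag{8}$$
*Consequently $\rho^*\ge M^{-\lambda}$ implies $\rho\ge M^{-e(\lambda)}$.*

*The exponent is optimal. For each $\lambda>0$ and all large even $M$, there is such a pair with $\rho=M^{-e(\lambda)}$ and $\rho^*\ge c_\lambda M^{-\lambda}/\log M$, where $c_\lambda>0$. There are also pairs with $\rho^*\to1$ and $\rho=M^{-1/2+o(1)}$.*

The proof reveals a random frequency gradually along a Brownian path. This device is familiar from Gaussian channels (Guo et al., 2005) and stochastic localisation (Eldan, 2013). Along the path, we fade out the dual variables of (5).

*Proof.* A linear change of frequency preserves $\rho^*$ and every $B_{qp}$. We may thus take $G_q=\mathcal N(\mu_q,I)$ and $H_p=\mathcal N(\mu'_p,I)$. Then (5) gives
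$$\log u_q+\log v_p\ge-\tfrac14|\mu_q-\mu'_p|^2 .\tag{9}$$
Let $Y_t$ be a standard Brownian motion in $\mathbb R^D$, and set $c=2s(1-s)$. For $0\le t\le1$ define
$$\ell_q(t)=a_qe^{\mu_q\cdot Y_t-t|\mu_q|^2/2},\qquad X_t=\sum_q\ell_q(t)^s\,u_q^{c(1-t)} .$$
Define $\ell'_p$ and $X'_t$ in the same way from $b_p,\mu'_p,v_p$. We claim that $\Phi_t=(X_tX'_t)^{1/(2s)}$ is a supermartingale.

Let $\langle\cdot\rangle$ denote the average over independent indices $q$ and $p$, drawn in proportion to the summands of $X_t$ and $X'_t$. Put $\bar\mu=\langle\mu_q\rangle$ and $V=\langle|\mu_q-\bar\mu|^2\rangle$, and define $\bar\mu',V'$ likewise. Itô's formula gives
$$d\log X_t=s\bar\mu\cdot dY_t-\Big(\frac{s(1-s)}2V+\frac s2|\bar\mu|^2+c\langle\log u_q\rangle\Big)dt .$$
Add the corresponding equation for $X'_t$ and divide by $2s$. Including the Itô correction $|\bar\mu+\bar\mu'|^2/8$, the drift of $d\Phi_t/\Phi_t$ is
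$$-\frac18|\bar\mu-\bar\mu'|^2-(1-s)\Big(\frac{V+V'}4+\langle\log u_q+\log v_p\rangle\Big).$$
Averaging (9) over the independent indices gives
$$\langle\log u_q+\log v_p\rangle\ge-\tfrac14\big(V+V'+|\bar\mu-\bar\mu'|^2\big).$$
The variances cancel, and the drift is at most $(1-2s)|\bar\mu-\bar\mu'|^2/8\le0$. A positive local supermartingale is a supermartingale, so $\mathbb E\Phi_1\le\Phi_0$.

At the final time, $\sum_q\ell_q(1)=S_a(Y_1)/\phi^{\otimes D}(Y_1)$, and similarly for $S_b$. Since $(\sum\ell_q^s)^{1/s}\ge\sum\ell_q$, we obtain $\mathbb E\Phi_1\ge\rho^*$. At the initial time we use Hölder's inequality with weights $c$, $s-c$ and $1-s$, which are non-negative because $s\ge\frac12$:
$$X_0=\sum_q(a_qu_q)^c\,a_q^{s-c}\le\rho^cM^{1-s}.$$
The same bound holds for $X'_0$, and (8) follows. If $\rho^*\ge M^{-\lambda}$, then (8) gives
$$\frac{\log(1/\rho)}{\log M}\le\frac1{2s}+\frac\lambda{2(1-s)} .$$
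The right side equals $e(\lambda)$ at $s=\max\{\frac12,(1+\sqrt\lambda)^{-1}\}$.

For optimality take $D=M=2k$. Give $S_a$ the means $\pm Re_j$ for $j\le k$, and $S_b$ the means $\pm Re_j$ for $j>k$, with equal weights and identity covariances. Every $B_{qp}$ equals $e^{-R^2/4}$, so $\rho=e^{-R^2/4}$. The two sets of means use disjoint coordinates, so
$$\rho^*=\big(\mathbb E\sqrt{Z(\xi)}\big)^2,\qquad Z(\xi)=\frac2M\sum_{j=1}^ke^{-R^2/2}\cosh(R\xi_j),$$
where $\xi$ is a standard normal vector. Here $Z$ is a symmetrised partition function of the random energy model (Derrida, 1981).

Put $y_0=\sqrt{2\log M}$ and let $y\ge y_0$. The probability that $|\xi_1|\ge y$ is of order $e^{-y^2/2}/y$, and is at most $1/M$. Hence $\max_j|\xi_j|\ge y$ has probability at least a constant times $Me^{-y^2/2}/y$. On this event $Z\ge M^{-1}e^{Ry-R^2/2}$. For an absolute constant $c_0>0$ we obtain
$$\rho^*\ge c_0\,y^{-2}M\exp\big(-y^2+Ry-R^2/2\big).$$
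Choose $R^2=4e(\lambda)\log M$, so that $\rho=M^{-e(\lambda)}$. Take $y=y_0$ if $\lambda\le1$, and $y=R/2$ if $\lambda\ge1$. In both cases the right side is $c_0y^{-2}M^{-\lambda}$, as required.

Finally, take $R=y_0-\sqrt{y_0}$, so that $\rho=M^{-1/2+o(1)}$. By a change of measure and symmetry,
$$\mathbb E\sqrt{Z(\xi)}=\mathbb E\,Z(\xi+Re_1)^{-1/2}.$$
With probability tending to one, $|\xi_1+R|\le y_0$. On this event the term $j=1$ of $Z(\xi+Re_1)$ is at most $2e^{-(y_0-R)^2/2}=o(1)$. The other terms are independent of $\xi_1$ and have total mean at most one. Jensen's inequality, conditionally on $\xi_1$, gives $\mathbb E\sqrt Z\ge1-o(1)$. ∎

In particular, if $\rho^*\ge r\ge1/M$, then in every dimension
$$\rho\ge\sqrt{r/M}\;\exp\Big(-\sqrt{\log M\,\log(1/r)}\Big).$$
Together with the last example, this gives the final row of Table 1.

Theorem 4 can also be read without reference to kernels. The quantity $2-2\rho^*$ is the squared Hellinger distance between two Gaussian location mixtures. The quantity $2-2\rho$ is the squared Gaussian Hellinger–Kantorovich distance (Liero et al., 2018) between their mixing measures, for the ground distance $|\mu-\mu'|/2$. Inequality (8) is thus a dimension-free converse to the smoothing inequality $\rho\le\rho^*$.

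## 4 CASE STUDIES

### 4.1 Many channels

With three or more channels, as in a colour image, the best couplings for different pairs need not be compatible. Nevertheless, one MOSM kernel achieves the lower bounds of Theorem 3 simultaneously for all pairs that satisfy its hypotheses.

To see this, let channel $i$ have spectrum $S_i=\sum_qa_{iq}G_{iq}$ and shares $\pi_i(q|\nu)$, for $i=1,\dots,N$. For each tuple $\mathbf q=(q_1,\dots,q_N)$ set
$$C^{\mathbf q}_{ij}=\int\sqrt{S_iS_j}\,\prod_{l=1}^N\pi_l(q_l|\nu)\,d\nu,\qquad S_{ij}=\sum_{\mathbf q}C^{\mathbf q}_{ij}\sqrt{G_{iq_i}G_{jq_j}} .$$
Each $C^{\mathbf q}$ is positive semidefinite. Splitting it into rank-one matrices and averaging with the mirror image therefore produces a MOSM kernel. Summing out the unused indices gives $S_{ii}=S_i$. For $i\ne j$ it shows that $K_{ij}(0)$ is at least the right side of (7), since $\sqrt{S_iS_j}\ge\min(S_i,S_j)$. The guarantee is independent of $N$, although the number of terms grows with it.

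### 4.2 Change points and prediction

Simpson et al. (2021) use cross-correlation to remove the dip in variance at a change point. At the centre of the transition the process is $(f_a+f_b)/2$, with variance $(1+K_{ab}(0))/2$.

Consider the pair of §2.3, with $\Lambda$ fixed and $M=2J+1$ large. An unrestricted coupling keeps this variance above $1-1/\Lambda$. Every MOSM coupling gives at most $\frac12+O(M^{-1/2})$, which is asymptotically no better than independence.

Prediction suffers in the same way. Observing $f_a$ everywhere without noise reduces the variance of $f_b$ by $\int|S_{ab}|^2/S_a$. This equals one for the coupling $S_{ab}=\sqrt{S_aS_b}$. For a MOSM coupling, (1) and (2) give weights $\alpha_p\ge0$ adding to one such that
$$\int\frac{|S_{ab}|^2}{S_a}\le\sum_{p,p'}\sqrt{\alpha_pb_p\,\alpha_{p'}b_{p'}}\;e^{-(p-p')^2/(8\Lambda^2)}\le\max_pb_p\sum_{j\in\mathbb Z}e^{-j^2/(8\Lambda^2)}.$$
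Each $b_p$ is the mass of an interval of length at most $h$ under a uniformly bounded density, so the right side is $O(1/M)$. The two spectra allow one channel to determine the other exactly, yet no MOSM kernel explains more than a fraction $O(1/M)$ of its variance.

## 5 CONCLUSIONS

For prescribed spectra with $M$ components, the blind spot of Gaussian multi-output kernels can cost a factor of order $\sqrt M$ in correlation for time series, and a factor $M$ in higher dimensions. It cannot cost more. Limiting the ratio of bandwidths gives strongly correlated channels a guarantee independent of $M$ in fixed dimension, which makes the advice of Simpson et al. (2021) quantitative. In high dimensions even a shared bandwidth can lose a factor $M^{1/2+o(1)}$.

These results concern marginal spectra that are held exactly fixed. As §2.3 shows, a small change to a marginal can alter $\rho$ greatly, so they do not imply that MOSM kernels fail to be dense.

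Two questions remain open. For time series, Theorem 2 gives the best constant for each total $m+n$, but for separate budgets $m,n\ge3$ it does so only within a factor $\sqrt2$. We also do not know whether Theorem 4 extends to isotropic components of unequal bandwidths.
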